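\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\PO}{\mathcal{P}_\Omega}
\newcommand{\Od}{\mathbb{O}_d}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Convergence Rates of Gradient Descent for Symmetric Matrix Completion Beyond the Linear Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on a low-rank factor is one of the simplest ways to complete a positive semi-definite matrix. Vu and Raich showed that it converges locally at a linear rate $\rho(H)$ when a certain matrix $H$ has spectral radius below one. This condition is not necessary for convergence, and it does not address factors with surplus columns. In this paper, we remove the condition. For an arbitrary solution matrix, sampling set and factor width, we determine when gradient descent converges locally and find its worst-case error, including the leading constant. When convergence is not linear, this error is asymptotic to $(\eta a\ell(\ell-2)k)^{-1/(\ell-2)}$ after $k$ steps of subcritical size $\eta$, where $at^\ell$ describes the smallest loss at distance $t$ from the solution. An open set of initial points attains it. At the critical step size, we obtain a necessary and sufficient condition and an exact rate from an explicit two-step loss. The only case left out is the critical step size combined with a singular Hessian. We also list all sublinear rates $k^{-\alpha}$ that occur at subcritical step sizes: $\alpha$ is either $1/2$ or a rational number in $(0,1/4]$, and each of these values already occurs in rank two.
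\end{abstract}

\section{Introduction}
\label{sec:intro}

In matrix completion, some entries of a low-rank matrix are observed and the remaining ones are to be inferred. The task arises in recommendation, in sensor localization, and in covariance estimation from incomplete data. One family of methods minimizes the nuclear norm \cite{candes}. A cheaper family writes the unknown as a product of thin factors and minimizes a non-convex least squares loss. For incoherent matrices and random samples, non-convex methods now have strong global guarantees \cite{sun,ma,fattahi,cai}. Such guarantees bound the speed over a statistical class of instances, and they do not give the speed on a particular one.

For a particular positive semi-definite (PSD) matrix and sampling set, Vu and Raich \cite{vu} constructed a matrix $H$ such that gradient descent converges locally at the linear rate $\rho(H)$ whenever $\rho(H)<1$. A similar analysis exists for hard thresholding \cite{vuiht}, and the linear regime is well understood for general objectives \cite{rebjock,begout}. Three situations lie outside this theory. First, the samples may determine the matrix locally even though the Hessian is singular. Second, the factor may have more columns than the rank, as is common when the rank is unknown. Third, the step size may sit exactly at the limit of linear stability.

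Partial answers are available in each situation. Josz and Ouyang \cite{josz} relate the growth of an invariant loss to its Kurdyka--\L{}ojasiewicz exponent. Combined with \cite{attouch}, this bounds the error from above by a power of $k$ with an unspecified constant. Ding \cite{ding} studies such growth for over-parameterized semidefinite programs. Sublinear lower bounds are known for over-parameterized matrix sensing \cite{xiong,chen}. In continuous time, Choi and Hung \cite{choi}, building on Kurdyka, Mostowski and Parusi\'nski \cite{kmp}, prove that each slow trajectory of an analytic gradient flow follows one of finitely many exact power laws. Their statement concerns one trajectory at a time and is not uniform in the initial point. Near the critical step size, stability has been studied through the sign of a normal-form coefficient \cite{gan}, a test that is inconclusive when the coefficient vanishes.

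We treat the three situations together, with no statistical assumption. Our main theorem gives the worst-case error of the discrete algorithm over a neighborhood of the solution, with upper and lower bounds that agree in the leading constant. At the critical step size, it allows any multiplicity of the top Hessian eigenvalue and any order of degeneracy of the nonlinear terms. A second theorem identifies exactly which sublinear rates matrix completion can produce at subcritical step sizes.

\section{Gradient Descent for Matrix Completion}
\label{sec:prel}

\textit{\textbf{Notations.}} Matrices carry the trace inner product and the Frobenius norm $\norm{\cdot}_F$. The group of $d\times d$ orthogonal matrices is $\Od$. We write $u\sim v$ if $u/v\to1$, and $u\asymp v$ if $cv\le u\le Cv$ for positive constants $c,C$. Constants may depend on the instance and the step size, but not on the iteration counter.

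Let $M=U\Lambda U^\top$ be the economy eigendecomposition of an $n\times n$ PSD matrix of rank $r\ge1$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_r>0$. Let $\Omega$ be a symmetric set of observed positions, and let $\PO$ set the entries outside $\Omega$ to zero. For a width $d\ge r$, the loss is
\[
f(X)=\tfrac14\norm{\PO(XX^\top-M)}_F^2,\qquad X\in\R^{n\times d}.
\]
Algorithm~\ref{algo} iterates the map $G(X)=X-\eta\nabla f(X)$. The setting of \cite{vu} is $d=r$.

\begin{algorithm}[h]
\caption{Factorized gradient descent}
\label{algo}
\begin{algorithmic}[1]
\Require $X^0\in\R^{n\times d}$, $\PO(M)$, $\eta>0$
\For{$k=0,1,2,\ldots$}
\State $X^{k+1}=X^k-\eta\,\PO(X^k{X^k}^\top-M)X^k$
\EndFor
\end{algorithmic}
\end{algorithm}

Put $X^*=[U\Lambda^{1/2},0]\in\R^{n\times d}$. The factors of $M$ are the matrices $X^*R$ with $R\in\Od$, so we measure the error by
\[
D(X)=\min_{R\in\Od}\norm{X-X^*R}_F .
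\]
By compactness, $D(X)\to0$ if and only if $XX^\top\to M$.

In operator form, the matrix of \cite{vu} is $H=PAP$. Here $A(E)=E-\eta(M\PO(E)+\PO(E)M)$, and $P$ is the orthogonal projection onto the symmetric matrices $E$ with $(I-UU^\top)E(I-UU^\top)=0$.

\section{Local Convergence Analysis}
\label{sec:result}

Three definitions are needed to state the results.

\begin{definition}
The worst-case error after $k$ steps is $W_k(\delta)=\sup\{D(X^k): D(X^0)\le\delta\}$. Algorithm~\ref{algo} is \emph{locally convergent} if $W_k(\delta)\to0$ for some $\delta>0$.
\end{definition}

\begin{definition}
Let $\N=\{Y\in\R^{n\times d}: {X^*}^\top Y\text{ is symmetric}\}$. For $Y\in\N$, let
\[
\J(Y)=\PO(X^*Y^\top+Y{X^*}^\top),\qquad KY=\J(Y)X^*\in\N .
\]
The operator $K$ is the Hessian of $f$ at $X^*$ restricted to $\N$, and $\ip{Y}{KY}=\frac12\norm{\J(Y)}_F^2$. Its smallest and largest eigenvalues are denoted by $\mu\ge0$ and $L$. We put $\rho=\max\{|1-\eta\mu|,|1-\eta L|\}$.
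\end{definition}

\begin{definition}
Let $p$ be a polynomial with $p(X^*)=0$ and $p(XR)=p(X)$ for all $R\in\Od$. It has \emph{growth pair} $(\ell,a)$, where $a>0$, if
\[
\min_{D(X)=t}p(X)\sim at^\ell\qquad\text{as }t\downarrow0 .
\]
\end{definition}

This minimum is a semialgebraic function of $t$, so it has a Puiseux expansion. Hence a growth pair exists exactly when $p(X)>0$ for all $X$ with small positive $D(X)$, and $\ell$ is then rational. For $p=f$, this says that $M$ is isolated among the PSD matrices of rank at most $d$ that agree with it on $\Omega$. In that case we call $M$ \emph{locally identifiable}. The condition $\mu>0$ implies local identifiability.

\begin{theorem}
\label{thm:main}
Let $M$, $\Omega$, $d\ge r$ and $\eta>0$ be arbitrary, and let $\delta>0$ be sufficiently small.
\begin{enumerate}
\item[(a)] If $\eta L>2$, or if $M$ is not locally identifiable, then Algorithm~\ref{algo} is not locally convergent.
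\item[(b)] Let $\eta L<2$ and $\mu>0$. If $\rho>0$, then $W_k(\delta)=(1+O(\delta))\,\delta\rho^k$ uniformly in $k$, and $D(X^k)/\rho^k$ has a positive limit for almost every $X^0$ with $D(X^0)\le\delta$. If $\rho=0$, convergence is at least quadratic.
\item[(c)] Let $\eta L<2$ and $\mu=0$. Suppose $M$ is locally identifiable, and let $(\ell,a)$ be the growth pair of $f$. Then $\ell>2$ and
\begin{equation}
\label{eq:rate}
W_k(\delta)\sim\eps_k:=\bigl(\eta a\ell(\ell-2)k\bigr)^{-1/(\ell-2)}\qquad\text{as }k\to\infty .
\end{equation}
Moreover, $D(X^k)\sim\eps_k$ for all $X^0$ in a nonempty open subset of $\{D<\delta\}$.
\item[(d)] Let $\eta L=2$ and $\mu>0$. Then Algorithm~\ref{algo} is locally convergent if and only if the polynomial
\begin{equation}
\label{eq:ftilde}
\tilde f(X)=\frac\eta2\norm{\nabla f(X)}_F^2-f(X)-f(G(X))+\frac1\mu\norm{\nabla f(X)+\nabla f(G(X))}_F^2
\end{equation}
is positive whenever $D(X)$ is positive and small. In that case the conclusions of (c) hold with the growth pair of $\tilde f$ and with $\eps_{k/2}$ in place of $\eps_k$.
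\end{enumerate}
\end{theorem}

\begin{remark}
For $d=r$, Lemma~\ref{lem:reduce} below gives $\rho=\rho(H)$ and $\norm{XX^\top-M}_F\asymp D(X)$ near the solution. The hypothesis $\rho(H)<1$ of \cite{vu} is therefore case (b), where we add a matching lower bound by a classical argument. The main new cases are (c) and (d), where $\rho=1$. For $d=r$, all the rates also hold for $\norm{X^k{X^k}^\top-M}_F$, from above and below, up to constant factors. If $r<\min(d,n)$, then $\mu=0$ for every $\Omega$, because $K[0,Z]=0$ whenever $U^\top Z=0$. The theorem does not cover an identifiable $M$ with both $\mu=0$ and $\eta L=2$.
\end{remark}

The next theorem describes the exponent in (\ref{eq:rate}). Let $\Pi$ be the orthogonal projection onto the space $\mathcal S=\{S=S^\top:\PO(S)=S,\ SM=0\}$. When $\mu=0$, put
\[
a_4=\tfrac14\min\bigl\{\norm{\Pi(VV^\top)}_F^2: V\in\ker K,\ \norm{V}_F=1\bigr\}.
\]

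\begin{theorem}
\label{thm:spectrum}
The exponents $\alpha=1/(\ell-2)$ that occur in Theorem~\ref{thm:main}(c) form exactly the set
\[
\{1/2\}\ \cup\ \bigl(\mathbb Q\cap(0,1/4]\bigr).
\]
We have $\alpha=1/2$ if and only if $a_4>0$, and then $W_k(\delta)\sim(8\eta a_4k)^{-1/2}$. Furthermore, already for $d=r=2$:
\begin{enumerate}
\item[(i)] every exponent in this set occurs;
\item[(ii)] for every integer $m\ge1$, the exponent $1/(2^{m+1}-2)$ occurs with $n=O(m)$;
\item[(iii)] deciding local convergence, given $\Omega$ and rational $M$ and $\eta$, is coNP-hard.
\end{enumerate}
\end{theorem}

By (iii), no polynomial-time test can replace $\rho(H)<1$ as a necessary and sufficient condition, unless $\mathrm{P}=\mathrm{NP}$.

\begin{remark}
Suppose all entries are observed and $r<d\le n$. Then $\ker K=\{[0,Z]:U^\top Z=0\}$ and $a_4=1/(4(d-r))$. Hence $W_k(\delta)\sim\sqrt{(d-r)/(2\eta k)}$ for $\eta L<2$.
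\end{remark}

\begin{remark}
Both outcomes occur in Theorem~\ref{thm:main}(d), even with $d=r=1$, $K=2I$ and $\eta=1$. For the single observed entry $M=1$, we find $\tilde f(1+y)=4y^4+O(y^5)$, so $W_k(\delta)\sim1/(4\sqrt k)$. Now take $X^*=(0,0,1,1,1,1)^\top$ and observe the diagonal and the pairs $\{1,2\},\{1,3\},\{1,4\},\{2,5\},\{2,6\}$. If $v^2+x^2=1$, then $G$ maps $(v,v,x,x,x,x)^\top$ to $(-v,-v,x,x,x,x)^\top$. Orbits of period two thus accumulate at $X^*$, and local convergence fails.
\end{remark}

All parts of the analysis start from the following lemma, which removes the rotational symmetry. The lemmas are proved in the Appendix.

\begin{lemma}
\label{lem:reduce}
Every $X$ lies in $(X^*+Y)\Od$ for some $Y\in\N$ with $\norm{Y}_F=D(X)$, and $D(X^*+Y)=\norm{Y}_F$ for all small $Y\in\N$. There is an analytic submersion $\pi$ from a neighborhood of $X^*$ to $\N$ such that $\pi(X^*+Y)=Y$ for $Y\in\N$ and $X\in(X^*+\pi(X))\Od$. On $\N$, the functions $h(Y)=f(X^*+Y)$ and $\Phi(Y)=\pi(G(X^*+Y))$ satisfy
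\begin{equation}
\label{eq:rec}
\Phi(Y)=Y-\eta\nabla h(Y)+O\bigl(\norm{Y}_F\norm{\nabla h(Y)}_F\bigr).
\end{equation}
If $d=r$, then $\rho=\rho(H)$, and $\norm{XX^\top-M}_F\asymp D(X)$ for small $D(X)$.
\end{lemma}

Note that $G(XR)=G(X)R$ for $R\in\Od$. So if $X^0\in(X^*+y_0)\Od$ with $y_0\in\N$, and $y_{k+1}=\Phi(y_k)$, then $D(X^k)=\norm{y_k}_F$ as long as the iterates stay small. Preimages under $\pi$ of open sets are open, and preimages of null sets are null. Finitely many rotations of the domain of $\pi$ cover $\{D\le\delta\}$. It therefore suffices to prove Theorem~\ref{thm:main} for the sequence $(y_k)$.

We first explain how far linearization goes. We then derive the sublinear rate, reduce the critical step size to it, and finally construct instances with prescribed rates.

\subsection{The limits of linearization}

Local convergence implies stability, in the sense that $\sup_kW_k(\delta')\to0$ as $\delta'\to0$. Indeed, large $k$ are controlled by $W_k(\delta)$, and the finitely many remaining $k$ by continuity. If $\eta L>2$, then $\Phi'(0)=I-\eta K$ has an eigenvalue below $-1$, so the origin is unstable by Lyapunov's linearization theorem. If $M$ is not locally identifiable, then every set $\{0<D\le\delta\}$ contains a zero of $f$, which is a fixed point of $G$. This proves part (a).

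Part (b) with $\rho=0$ holds because then $\Phi'(0)=0$. The rest of part (b) is the next lemma.

\begin{lemma}
\label{lem:linear}
If $0<\rho<1$, then $y_k=(I-\eta K)^ky_0+O(\rho^k\norm{y_0}_F^2)$ uniformly in $k$. For almost every small $y_0$, the ratio $\norm{y_k}_F/\rho^k$ has a positive limit.
\end{lemma}

When $\rho=1$, the recursion $y_{k+1}=(I-\eta K)y_k+O(\norm{y_k}_F^2)$ no longer determines the outcome, since its remainder can exceed the true step. The remainder in (\ref{eq:rec}) is small \emph{relative to the gradient}. We isolate this property so that it can be used for both (c) and (d).

\begin{definition}
Let $h$ be a polynomial on a Euclidean space with norm $|\cdot|$, and let $\Phi$ be a map defined near $0$. The pair $(h,\Phi)$ is \emph{admissible} if $h(0)=0$, $\nabla h(0)=0$, the Hessian $K_h=\nabla^2h(0)$ is singular with $0\preceq\eta K_h\prec2I$, and
\[
\Phi(y)=y-\eta\nabla h(y)+O(|y|\,|\nabla h(y)|).
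\]
\end{definition}

For an admissible pair, write $t=|y|$, $g=\nabla h(y)$ and $|g|_\eta^2=\ip{g}{(I-\eta K_h/2)g}$. The Hessian of $h$ is $K_h+O(t)$ on the segment from $y$ to $\Phi(y)$. Taylor's formula therefore gives
\begin{equation}
\label{eq:descent}
h(\Phi(y))=h(y)-\eta\,(1+O(t))\,|g|_\eta^2 .
\end{equation}

\subsection{Matching bounds on the sublinear rate}

In this subsection, $(h,\Phi)$ is admissible and $\min_{|y|=t}h(y)\sim at^\ell$ with $a>0$. Since $h=O(t^3)$ on $\ker K_h$, we have $\ell\ge3$. Let $\theta\in[0,\pi]$ be the angle between $y$ and $g$, and put
\[
\psi=\frac{h}{t^\ell},\qquad\sigma=\frac{h}{t|g|}.
\]
We call the set $\{\psi\le2a\}$, on which $h$ is nearly as flat as possible, the \emph{valley}. The use of $\psi$ as a control function, and the curve selection technique behind the next lemma, come from \cite{kmp}. The expression $\eps_k$ has the same form as the continuous-time laws of \cite{choi}.

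\begin{lemma}
\label{lem:geometry}
For small $y\ne0$ we have $g\ne0$. The following statements hold as $y\to0$.
\begin{enumerate}
\item[(i)] $|g|_\eta\ge(1-o(1))\,\ell a^{1/\ell}h^{1-1/\ell}$.
\item[(ii)] There is a rational $\kappa\in(0,1]$ such that $\ell\sigma=\cos\theta+O(t^\kappa)$ in the valley.
\item[(iii)] There is $a'\in(a,2a)$ such that no sequence with $y\to0$ and $\sin\theta\to0$ has $\psi$ converging to a point of $(a,a']$.
\end{enumerate}
\end{lemma}

Statement (i) is a \L{}ojasiewicz inequality with the best constant, in the norm that appears in (\ref{eq:descent}). It yields an upper bound that is uniform in the initial point.

\begin{lemma}
\label{lem:upper}
The origin is stable under $\Phi$. For small $\delta$, uniformly over $|y_0|\le\delta$,
\[
h(y_k)\le(1+o(1))\,a\eps_k^\ell\qquad\text{and}\qquad|y_k|\le(1+o(1))\,\eps_k .
\]
\end{lemma}

For the lower bound, we must exhibit iterates that never leave the valley, even though the step size may be large enough to cause oscillation across it. Statements (ii) and (iii), together with an invariant cone of gradients, provide such iterates.

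\begin{lemma}
\label{lem:lower}
Every neighborhood of $0$ contains a nonempty open set of points $y_0$ for which $|y_k|\sim\eps_k$ and $h(y_k)\sim a\eps_k^\ell$.
\end{lemma}

Under the hypotheses of part (c), the pair in Lemma~\ref{lem:reduce} is admissible. Lemmas~\ref{lem:upper} and \ref{lem:lower} thus prove part (c).

\subsection{Convergence at the critical step size}

At $\eta L=2$, we regard two steps on $f$ as one step on $\tilde f$. Up to sign, the first three terms of (\ref{eq:ftilde}) are the edge coupling of Litman \cite{litman}, evaluated at $(X,G(X))$. That function can be indefinite, so it does not serve as a loss. The last term of (\ref{eq:ftilde}) corrects this.

\begin{lemma}
\label{lem:critical}
Let $\eta L=2$ and $\mu>0$. Put $\tilde h(Y)=\tilde f(X^*+Y)$ and $\tilde\Phi(Y)=\pi(G(G(X^*+Y)))$. There is an inner product on $\N$ for which $(\tilde h,\tilde\Phi)$ is admissible and whose norm $|\cdot|$ equals $\norm{\cdot}_F$ on $\ker K_{\tilde h}$.
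\end{lemma}

We now prove part (d). Suppose first that the algorithm is locally convergent, and let $y\ne0$ be small. By stability, the orbit of $y$ under $\tilde\Phi$ stays where (\ref{eq:descent}) holds, and it tends to $0$. Also $\nabla\tilde h(y)\ne0$, since otherwise $y$ would be a fixed point. Hence $\tilde h(y)>\tilde h(\tilde\Phi(y))\ge\tilde h(0)=0$.

Conversely, suppose $\tilde f$ has growth pair $(\ell,a)$. Then $\ell\ge3$ because $K_{\tilde h}$ is singular. If $y\to0$ with $\tilde h(y)=O(|y|^\ell)$, then $y/|y|$ approaches $\ker K_{\tilde h}$, so $|y|\sim\norm{y}_F$. It follows that $\liminf\tilde h(y)/|y|^\ell=\liminf\tilde h(y)/\norm{y}_F^\ell$, so the growth pair is the same in both norms. The bound on $\tilde h$ in Lemma~\ref{lem:upper} now gives $W_{2j}(\delta)\le(1+o(1))\eps_j$. Lemma~\ref{lem:lower} gives $D(X^{2j})\sim\eps_j$ on a nonempty open set. Finally, $I-\eta K$ has operator norm one, so $D(G(X))\le(1+O(D(X)))D(X)$. Therefore
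\[
(1-o(1))\,D(X^{2j+2})\le D(X^{2j+1})\le(1+o(1))\,D(X^{2j})
\]
uniformly in $X^0$. This covers the odd iterates and completes the proof of Theorem~\ref{thm:main}.

\subsection{The attainable rates}

The gap between the exponents $1/4$ and $1/2$ comes from the fact that the residual is quadratic in $X$. The next lemma is the analogue, for completion, of the second-order rigidity test for frameworks in the energy form of Gortler, Holmes-Cerfon and Theran \cite{gortler}. The link between completion and rigidity is due to Singer and Cucuringu \cite{singer}.

\begin{lemma}
\label{lem:quartic}
Let $\mu=0$. If $a_4>0$, then $f$ has growth pair $(4,a_4)$. If $a_4=0$, then $\min_{D(X)=t}f(X)=O(t^6)$.
\end{lemma}

To show that there is no other restriction, we encode polynomial systems in rank-two instances. Doing arithmetic with geometric constraints is a classical idea, which underlies Mn\"ev's universality theorem \cite{mnev} and the hardness of rigidity \cite{abbott}. Here the encoding must preserve the order of growth as well as the solution set.

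\begin{lemma}
\label{lem:encode}
Let $p$ be a real polynomial map with $p(0)=0$, computed by an arithmetic circuit of size $N$, counting inputs and outputs. There is an instance with $d=r=2$ and $n=O(N)$ that is locally identifiable if and only if $0$ is an isolated zero of $p$. If $\min_{|z|=t}|p(z)|\asymp t^\nu$, then this instance has $\ell=2\nu$.
\end{lemma}

\begin{lemma}
\label{lem:fraction}
Let $m\ge q\ge1$ be integers. Let $p(z_0,\dots,z_m)$ consist of the polynomials
\[
z_iz_j-z_{i'}z_{j'}\quad(i+j=i'+j'),\qquad z_jz_m\quad(0\le j\le m),\qquad z_q-z_0^2 .
\]
Then $\min_{|z|=t}|p(z)|\asymp t^{2+m/q}$ as $t\downarrow0$.
\end{lemma}

We can now prove Theorem~\ref{thm:spectrum}. Lemma~\ref{lem:quartic} shows that $\ell=4$ or $\ell\ge6$, and it gives the claims about $a_4$. Lemmas~\ref{lem:encode} and \ref{lem:fraction} realize $\ell=4+2m/q$, which ranges over all rationals $\ell\ge6$. The polynomial $z^{2^m}$ is computed by $m$ squarings and realizes $\ell=2^{m+1}$, including $\ell=4$. This proves (i), (ii) and the description of the set of exponents.

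For (iii), take an instance $c_1,\dots,c_m$ of the NP-complete problem \textsc{Partition}. Let $p$ consist of $\sum_ic_iz_i$ and the polynomials $z_i^2-z_1^2$. The origin is an isolated zero of $p$ exactly when no choice of signs gives $\sum_i\pm c_i=0$. The natural circuit for $p$ uses only the integers $c_i$ as multipliers, and all its intermediate values vanish at $z=0$. The construction in Lemma~\ref{lem:encode} therefore produces a rational $M$ in polynomial time. Since $L\le2\lambda_1$, the step size $\eta=1/(2\operatorname{tr}M)$ satisfies $\eta L<2$. By Theorem~\ref{thm:main}, the algorithm is locally convergent exactly when there is no partition.

\section{Conclusion and Future Work}
\label{sec:conc}

We extended the exact local analysis of gradient descent for symmetric matrix completion to singular Hessians, surplus columns and the critical step size. In each case, the worst-case error and its leading constant are determined by the growth of one explicit polynomial. At subcritical step sizes, the possible sublinear rates are $k^{-1/2}$ and $k^{-\alpha}$ with rational $\alpha\in(0,1/4]$.

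Our results are local, and we give no bound on the size of the neighborhood. The case of a singular Hessian at the critical step size remains open, because the eigenvalues $1$ and $-1$ then occur together and Lemma~\ref{lem:critical} does not apply. It would also be useful to treat rectangular factorizations, whose symmetry group is not compact.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:reduce}}

The space $\N$ is the orthogonal complement of $\mathcal T=\{X^*Z:Z^\top=-Z\}$. If $R$ attains $D(X)$, then first-order optimality gives $Y=XR^\top-X^*\in\N$. Conversely, let $Y\in\N$ be small. The matrix ${X^*}^\top(X^*+Y)$ is symmetric, its last $d-r$ rows vanish, and its leading block is close to $\Lambda$. It is therefore PSD. So $\operatorname{tr}(R^\top{X^*}^\top(X^*+Y))$ is maximal at $R=I$, which means $D(X^*+Y)=\norm{Y}_F$.

Let $\mathcal Z$ be a complement of $\{Z:X^*Z=0\}$ within the skew-symmetric matrices. The map $(Z,Y)\mapsto(X^*+Y)e^Z$ on $\mathcal Z\times\N$ has the invertible derivative $(Z,Y)\mapsto X^*Z+Y$ at the origin. We take $\pi$ to be the second component of its local analytic inverse.

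By invariance, $\ip{\nabla f(X)}{XZ}=0$ for every skew-symmetric $Z$. At $X=X^*+Y$, this reads $\ip{\nabla f}{X^*Z}=-\ip{\nabla f}{YZ}$. The component of $\nabla f$ in $\mathcal T$ is thus $O(\norm{Y}_F\norm{\nabla f}_F)$, while its component in $\N$ is $\nabla h$. Hence
\begin{equation}
\label{eq:slice}
\nabla f(X^*+Y)=\nabla h(Y)+O(\norm{Y}_F\norm{\nabla h(Y)}_F).
\end{equation}
Since $\pi$ is locally Lipschitz and maps $X^*+Y-\eta\nabla h(Y)$ to $Y-\eta\nabla h(Y)$, we obtain (\ref{eq:rec}).

Now let $d=r$ and $\mathcal L(Y)=X^*Y^\top+Y{X^*}^\top$. For $Y\in\N$,
\[
\norm{\mathcal L(Y)}_F^2=2\norm{Y{X^*}^\top}_F^2+2\norm{{X^*}^\top Y}_F^2\ge2\lambda_r\norm{Y}_F^2 .
\]
At $X=X^*+Y$ we have $XX^\top-M=\mathcal L(Y)+YY^\top$, so the two error measures are comparable. The map $\mathcal L$ sends $\N$ injectively into the range of $P$, and both spaces have dimension $nr-r(r-1)/2$. Direct substitution gives $\mathcal L(Y-\eta KY)=A(\mathcal L(Y))$. Thus $H$ is similar to $I-\eta K$ on the range of $P$ and vanishes on its orthogonal complement. This gives $\rho(H)=\rho$. \qed

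\subsection{Proof of Lemma~\ref{lem:linear}}

We follow the classical construction of Koenigs. Write $B=I-\eta K$, $|\cdot|=\norm{\cdot}_F$ and $\Phi(y)=By+\xi(y)$. The map $\xi$ extends holomorphically to a complex ball, on which $|\xi(y)|\le C|y|^2$. For small complex $y_0$, induction gives $|y_k|\le(\frac{1+\rho}2)^k|y_0|$. Consequently,
\[
|y_k|\le\rho^k|y_0|\prod_{j<k}(1+C|y_j|/\rho)\le2\rho^k|y_0| .
\]
In the identity
\begin{equation}
\label{eq:duhamel}
y_k=B^ky_0+\sum_{j<k}B^{k-1-j}\xi(y_j),
\end{equation}
the $j$th summand has norm at most $4C\rho^{k-1+j}|y_0|^2$. This proves the first claim.

Let $Q$ be the orthogonal projection onto the eigenspaces of $B$ with eigenvalue of modulus $\rho$. On the range of $Q$, the map $B/\rho$ is an isometry. By (\ref{eq:duhamel}), $B^{-k}Qy_k$ converges uniformly to a holomorphic map $\zeta(y_0)=Qy_0+O(|y_0|^2)$. Dominated convergence in (\ref{eq:duhamel}) also gives $(I-Q)y_k=o(\rho^k)$. Hence $|y_k|/\rho^k\to|\zeta(y_0)|$. On the real ball, $\zeta$ is analytic and not identically zero, so its zero set has measure zero. \qed

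\subsection{Proof of Lemma~\ref{lem:geometry}}

We use two standard facts of semialgebraic geometry \cite{bcr}. By curve selection, a point in the closure of a semialgebraic set is the limit of a semialgebraic arc in the set. By the Puiseux theorem, a semialgebraic function of small $t>0$ either vanishes identically near $0$ or has a convergent expansion in rational powers of $t$, which can be differentiated termwise. Since $\ell$ is rational, all sets and functions below are semialgebraic.

Take a semialgebraic arc of nonzero points tending to $0$, parametrized so that $|y(t)|=t$. Then $y/t$ tends to a unit vector $v$, and $y'=y/t+w$, where $w=t\,(y/t)'$ is orthogonal to $y$ and tends to $0$. Along the arc, $h\sim bt^l$ with $b>0$ and $l\ge2$. By the growth assumption, either $l<\ell$, or $l=\ell$ and $b\ge a$. Differentiation gives
\begin{equation}
\label{eq:arc}
(l+o(1))\,\frac ht=\ip{g}{y'} .
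\end{equation}
In particular, $g$ cannot vanish along an arc. By curve selection, $g\ne0$ for small $y\ne0$. We also have
\begin{equation}
\label{eq:angle}
\ip{g}{y'}=|g|\bigl(\cos\theta+O(|w|\sin\theta)\bigr).
\end{equation}

(i) By curve selection, it suffices to prove the inequality along each arc. If $l<\ell$, then (\ref{eq:arc}) gives $|g|_\eta\ge ct^{l-1}$, whereas $h^{1-1/\ell}\asymp t^{l-l/\ell}=o(t^{l-1})$. If $l=\ell>2$, then $K_hv=0$. Since $y'\to v$, the Cauchy--Schwarz inequality gives
\[
\ip{g}{y'}\le|g|_\eta\,\ip{y'}{(I-\eta K_h/2)^{-1}y'}^{1/2}=(1+o(1))\,|g|_\eta .
\]
The left side of (\ref{eq:arc}) is asymptotic to $\ell b^{1/\ell}h^{1-1/\ell}$, and $b\ge a$. This proves (i).

(ii) An arc in the valley has $l=\ell$. By (\ref{eq:arc}) and (\ref{eq:angle}), $(\ell+o(1))\sigma=\cos\theta+o(1)$ along it, so $\ell\sigma-\cos\theta\to0$. By curve selection, the function
\[
t\mapsto\max\{|\ell\sigma-\cos\theta|:|y|=t,\ \psi\le2a\}
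\]
tends to zero. By the Puiseux theorem, it is $O(t^\kappa)$ for some rational $\kappa\in(0,1]$.

(iii) Suppose not. Then values $b>a$ arbitrarily close to $a$ are limits of $\psi$ along sequences with $y\to0$ and $\sin\theta\to0$. A diagonal choice gives points satisfying
\[
y\to0,\qquad\psi\to a,\qquad\sin\theta+t^{\kappa/2}\le\psi-a .
\]
Curve selection, applied to the pairs $(y,\psi(y))$, gives an arc with the same three properties. Along it, $\sigma\to1/\ell$ by (ii), because $\sin\theta\to0$ and $\sigma>0$. By (\ref{eq:angle}) and (ii),
\[
\frac{t\psi'}{\psi}=\frac{t\ip{g}{y'}}{h}-\ell=\frac{\cos\theta-\ell\sigma+O(|w|\sin\theta)}{\sigma}=o(\psi-a).
\]
However, $\psi-a\sim ct^\beta$ with $c,\beta>0$, so $t\psi'\sim\beta(\psi-a)$. This is a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:upper}}

Let $\delta_0$ be small enough that $h\ge at^\ell/2$, $|\Phi(y)|\le2t$ and $h(\Phi(y))\le h(y)$ for $t\le\delta_0$. Choose $\delta<\delta_0/2$ such that $h<\frac a2(\delta_0/2)^\ell$ for $t\le\delta$, and let $|y_0|\le\delta$. If $|y_j|\le\delta_0/2$ for all $j\le k$, then $|y_{k+1}|\le\delta_0$ and $h(y_{k+1})\le h(y_0)$. These force $|y_{k+1}|<\delta_0/2$. Since $\delta_0$ can be arbitrarily small, the origin is stable.

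Write $h_k=h(y_k)$ and $u_k=h_k^{-(\ell-2)/\ell}$. An orbit that reaches $0$ stays there, so we may assume that the iterates under consideration are nonzero. Convexity of $x\mapsto x^{-(\ell-2)/\ell}$, (\ref{eq:descent}) and Lemma~\ref{lem:geometry}(i) give
\[
u_{k+1}-u_k\ge\frac{\ell-2}{\ell}\,h_k^{-2+2/\ell}(h_k-h_{k+1})\ge\bigl(1-\omega(|y_k|)\bigr)\,\eta\ell(\ell-2)a^{2/\ell}.
\]
Here $\omega$ does not depend on the orbit and $\omega(t)\to0$ as $t\to0$. Take $\delta_0$ so small that $\omega\le1/2$ on $(0,\delta_0]$. Then $u_k\ge ck$, so $y_k\to0$ uniformly in $y_0$. Summing the inequality again gives, uniformly in $y_0$,
\[
u_k\ge(1-o(1))\,\eta\ell(\ell-2)a^{2/\ell}k=(1-o(1))\,(a\eps_k^\ell)^{-(\ell-2)/\ell}.
\]
This is the bound on $h_k$. The bound on $|y_k|$ follows from $h\ge(1-o(1))at^\ell$. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}

All estimates below are made in a small ball around $0$. By Lemma~\ref{lem:upper}, orbits that start close enough to $0$ stay in this ball and tend to $0$.

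\emph{Step 1: an invariant cone.} Let the superscripts $0$ and $+$ denote components in $\ker K_h$ and in its orthogonal complement. On the complement, $I-\eta K_h$ has norm $\rho_+<1$. We have $g=K_hy+O(t^2)$, so $g^0=O(t^2)$. We also have
\[
\nabla h(\Phi(y))=(I-\eta K_h)g+O(t|g|).
\]
Suppose that $y\ne0$ and $|g^+|\le|g^0|$. Then $g=O(t^2)$, so one step multiplies each of $t$ and $|g^0|$ by $1+O(t)$. The new value of $|g^+|$ is at most $\rho_+|g^+|+O(t|g^0|)$. Put $\gamma=|g^+|/(t|g^0|)$, with $\gamma=\infty$ if $g^0=0$. Then
\[
\gamma(\Phi(y))\le\bar\rho\,\gamma(y)+C_0,\qquad\bar\rho=(1+\rho_+)/2 .
\]

Next, let $y$ minimize $h$ on a small sphere, so that $g=\lambda y$ with $\lambda\ne0$. From $h=O(t^3)$ we get $y^+=O(t^{3/2})$, and so $|y^0|\ge t/2$. Thus $|\lambda|=|g^0|/|y^0|=O(t)$ and $K_hy^+=g+O(t^2)=O(t^2)$. It follows that $\gamma=|y^+|/(t|y^0|)\le C_1$ at all these minimizers.

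Fix $\Gamma>\max\{C_1,C_0/(1-\bar\rho)\}$ and shrink the ball so that $\Gamma t\le1$. The condition $\gamma<\Gamma$ is then preserved by $\Phi$, and it holds at the minimizers on spheres.

\emph{Step 2: a monotone quantity.} Let $\gamma(y)<\Gamma$ and put $\tau=\eta|g|^2/h$. We have $g=O(t^2)$ and $\ip{g}{K_hg}=O(t^2|g|^2)$. For $0<c\le1$, Taylor's formula gives
\[
0\le h(y-cg/t)\le h-(c-Cc^2)|g|^2/t .
\]
Fixing $c$ small shows that $\tau=O(t)$. By (\ref{eq:descent}),
\begin{equation}
\label{eq:logh}
\log h(\Phi(y))-\log h(y)=-\tau(1+O(t)).
\end{equation}

Suppose in addition that $y$ lies in the valley. Then $\sigma$ is bounded, by Lemma~\ref{lem:geometry}(ii). Since $\eta|g|/t=\tau\sigma$, expanding $|\Phi(y)|^2$ gives
\[
\log|\Phi(y)|-\log|y|=-\tau(\sigma\cos\theta+O(t)).
\]
Combining this with (\ref{eq:logh}) and Lemma~\ref{lem:geometry}(ii), we obtain
\[
\log\psi(\Phi(y))-\log\psi(y)=-\tau\bigl(1-\ell\sigma\cos\theta+O(t)\bigr)=-\tau\bigl(\sin^2\theta+O(t^\kappa)\bigr).
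\]
By (\ref{eq:logh}), one step decreases $h^{\kappa/\ell}$ by at least a constant multiple of $\tau t^\kappa$. So for a large constant $C_2$, the function $\Psi=\log\psi+C_2h^{\kappa/\ell}$ satisfies
\begin{equation}
\label{eq:Psi}
\Psi(\Phi(y))\le\Psi(y)-\tau\sin^2\theta .
\end{equation}

\emph{Step 3: trapping.} Consider the small points $y_0\ne0$ with $\gamma(y_0)<\Gamma$ and $\Psi(y_0)<\log a'$. They form an open set. This set meets every neighborhood of $0$, because $\Psi\to\log a$ along the minimizers on spheres. The inequality $\Psi<\log a'$ implies $\psi<2a$. By Step 1 and (\ref{eq:Psi}), both defining conditions therefore persist along the orbit.

The sequence $\Psi(y_k)$ is nonincreasing and bounded below. Hence $\psi_k\to b\in[a,a']$ and $\sum_k\tau_k\sin^2\theta_k<\infty$. Since $h_k\to0$, (\ref{eq:logh}) gives $\sum_k\tau_k=\infty$. So $\sin\theta_k\to0$ along a subsequence, and Lemma~\ref{lem:geometry}(iii) forces $b=a$.

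\emph{Step 4: the rate.} Let $u_k=h_k^{-(\ell-2)/\ell}$, which increases to infinity. By (\ref{eq:logh}), $u_{k+1}-u_k\sim\frac{\ell-2}{\ell}u_k\tau_k$. The definitions give $u_k\tau_k\sigma_k^2=\eta\psi_k^{2/\ell}$, and Lemma~\ref{lem:geometry}(ii) gives $\ell^2\sigma_k^2=1-\sin^2\theta_k+o(1)$. Therefore
\begin{equation}
\label{eq:increment}
\bigl(1-\sin^2\theta_k+o(1)\bigr)(u_{k+1}-u_k)\longrightarrow\eta\ell(\ell-2)a^{2/\ell}.
\end{equation}
By Kronecker's lemma,
\[
\sum_{j<k}(u_{j+1}-u_j)\sin^2\theta_j\le C\sum_{j<k}u_j\tau_j\sin^2\theta_j=o(u_k).
\]
Summing (\ref{eq:increment}) thus yields $u_k\sim\eta\ell(\ell-2)a^{2/\ell}k$, that is, $h_k\sim a\eps_k^\ell$. Since $\psi_k\to a$, we conclude that $|y_k|\sim\eps_k$. \qed

\subsection{Proof of Lemma~\ref{lem:critical}}

Let $s(X)=\nabla f(X)+\nabla f(G(X))$, so that $G(G(X))=X-\eta s(X)$. The derivative $G'=I-\eta\nabla^2f$ is self-adjoint, and differentiating (\ref{eq:ftilde}) gives
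\[
\nabla\tilde f(X)=\Bigl(-G'(X)+\frac2\mu s'(X)^\top\Bigr)s(X).
\]
Put $B=G'(X^*)$. Then $s(X^*)=0$ and $s'(X^*)=(I-B^2)/\eta$. Hence
\begin{equation}
\label{eq:gradtilde}
\nabla\tilde f(X)=\bigl(F+O(\norm{X-X^*}_F)\bigr)s(X),\qquad F=-B+\frac{2}{\eta\mu}(I-B^2).
\end{equation}

On $\N^\perp$ we have $B=I$ and $F=-I$. On $\N$, each eigenvalue $\beta$ of $B$ lies in $[-1,1-\eta\mu]$, and the corresponding eigenvalue of $F$ is $-\beta+2(1-\beta^2)/(\eta\mu)$. For $\beta\le0$, this is a sum of two nonnegative terms that are not both zero. For $\beta>0$, it is at least $2-\beta$, because $1-\beta^2\ge1-\beta\ge\eta\mu$. So $F$ is invertible, preserves $\N$, and is positive definite on $\N$. By (\ref{eq:gradtilde}),
\[
G(G(X))=X-\eta F^{-1}\nabla\tilde f(X)+O\bigl(\norm{X-X^*}_F\norm{\nabla\tilde f(X)}_F\bigr).
\]
The polynomial $\tilde f$ is invariant under $\Od$, so (\ref{eq:slice}) also holds for $\tilde f$ and $\tilde h$. Applying $\pi$ as in Lemma~\ref{lem:reduce}, we get
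\[
\tilde\Phi(Y)=Y-\eta F^{-1}\nabla\tilde h(Y)+O\bigl(\norm{Y}_F\norm{\nabla\tilde h(Y)}_F\bigr).
\]

Equip $\N$ with the inner product $\ip{Y}{FY'}$. The gradient of $\tilde h$ in this inner product is $F^{-1}\nabla\tilde h$. Both $\tilde h$ and its gradient vanish at $0$. By (\ref{eq:gradtilde}), its Hessian at $0$ in this inner product is $K_{\tilde h}=(I-B^2)/\eta$. Thus $0\preceq\eta K_{\tilde h}\preceq I$. The kernel of $K_{\tilde h}$ is the eigenspace of $B$ for $\beta=-1$, which is nontrivial because $\eta L=2$. On that eigenspace $F=I$, so the two norms agree there. \qed

\subsection{Proof of Lemma~\ref{lem:quartic}}

We have $h(Y)=\frac14\norm{\J(Y)+\PO(YY^\top)}_F^2$. If $S$ is symmetric and supported on $\Omega$, then $\ip{S}{\J(Z)}=2\ip{SX^*}{Z}$ and $SX^*\in\N$. So, among such matrices, $\mathcal S$ is the orthogonal complement of $\J(\N)$.

Let $V$ attain $a_4$, and choose $Z\in\N$ with $\J(Z)+\PO(VV^\top)=\Pi(VV^\top)$. The point $Y=sV+s^2Z$ has norm asymptotic to $s$, and its residual is $s^2\Pi(VV^\top)+O(s^3)$. Hence the minimum of $h$ on the sphere of radius $t$ is at most $(a_4+o(1))t^4$, and it is $O(t^6)$ if $a_4=0$.

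Conversely, a minimizer $Y$ on this sphere has $h(Y)=O(t^4)$, so $Y/t$ approaches $\ker K$. Projecting the residual onto $\mathcal S$ gives
\[
h(Y)\ge\tfrac14\norm{\Pi(YY^\top)}_F^2\ge(a_4-o(1))\,t^4,
\]
which completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:encode}}

An observed entry prescribes the inner product of two rows of $X\in\R^{n\times2}$. We build, row by row, a matrix $X(z)$ that is analytic near $z=0$, and we set $M=X(0)X(0)^\top$.

\emph{Construction.} Start with $x_1=(1,0)$ and $x_2=(0,1)$, and observe their three inner products. For each variable $z_j$, add the input row $(1,z_j)$ and observe its inner product with $x_1$. Each later row is \emph{attached} to two earlier rows that are linearly independent at $z=0$. This means that its inner products with those two rows are observed and are constant in $z$. We call all these observations \emph{structural}.

Say that a function $s(z)$ is \emph{available} if $(1,s(z))$ is a row. Initially, $0$ and the variables $z_j$ are available. Let $s$ be available, let $c\in\R$, and let $v=(v_1,v_2)$ be a row such that $\Delta=v_2-sv_1$ is nonzero at $z=0$. Attach $u=(-s,1)/\Delta$ to $(1,s)$ and $v$, with inner products $0$ and $1$. Then attach $(1,s+c\Delta)$ to $x_1$ and $u$, with inner products $1$ and $c$. This makes $s+c\Delta$ available. Three choices of $v$ give all arithmetic operations on available functions $s$ and $s'$.
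\begin{itemize}
\item The choice $v=x_2$ produces the row $(-s,1)$ and the function $s+c$.
\item The choice $v=(1,s')$ produces $(1-c)s+cs'$, provided $s(0)\ne s'(0)$. The proviso is removed by adding $1$ to $s'$ beforehand and subtracting $c$ afterwards. Since $0$ is available, we obtain scalar multiples, and hence sums.
\item If $s(0)=s'(0)=0$, the choice $v=(-s',1)$ with $c=1$ produces $s+1+ss'$, and hence $ss'$. General products follow by subtracting the constant terms first.
\end{itemize}
Each gate of the circuit thus costs $O(1)$ rows. For every component $p_i$ of $p$, create a fresh row $(1,p_i(z))$ by adding the constant $0$ to $p_i$. Observe the inner product of this row with $x_2$, whose value in $M$ is $p_i(0)=0$. We call these last observations \emph{tests}. The matrix $M$ has rank two, and $n=O(N)$.

\emph{Growth.} Rotation moves the entry $X_{12}$ at unit speed at $X(0)$, so the hyperplane $\{X_{12}=0\}$ is transversal to the orbit of $X(0)$. Consequently, every $X$ with small $D(X)$ can be moved by $\mathbb O_2$ to a point of this hyperplane near $X(0)$. At such points, $D(X)\asymp\norm{X-X(0)}_F$.

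On the hyperplane, let $z$ collect the second coordinates of the input rows, and let $\xi$ collect the residuals of the structural observations. The Jacobian of $X\mapsto(z,\xi)$ at $X(0)$ is block triangular. Its first diagonal block is the Jacobian of $(X_{11}^2,\ X_{11}X_{21},\ X_{21}^2+X_{22}^2)$ at $(X_{11},X_{21},X_{22})=(1,0,1)$, which is invertible. The block of an input row is the identity. The block of an attached row consists of two linearly independent rows. Hence $(z,\xi)$ are local analytic coordinates, and $\xi=0$ corresponds to $X(z)$.

In these coordinates, the residuals of the tests equal $p(z)+O(|\xi|)$. Therefore
\[
f\asymp|\xi|^2+|p(z)|^2,\qquad D\asymp|\xi|+|z| .
\]
The claim on identifiability follows at once. Since $p(0)=0$ forces $\nu\ge1$, we also get $f\ge cD^{2\nu}$. This order is attained at $\xi=0$ when $z$ minimizes $|p|$ on a sphere. Thus $\ell=2\nu$. \qed

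\subsection{Proof of Lemma~\ref{lem:fraction}}

On the curve $z_j=s^{q+j}$ with $s\downarrow0$, we have $|z|\sim s^q$. The only components of $p$ that do not vanish there are $z_jz_m=s^{2q+m+j}$. This gives the upper bound.

For the lower bound, let $0<|z|\le1$ and put $\epsilon=|p(z)|/|z|^2$. We must show that $\epsilon\ge c|z|^{m/q}$, so we may assume that $\epsilon$ is below a small constant. The first two families of polynomials are homogeneous quadratics. Their common real zeros lie on the $z_0$-axis, because $z_m^2=0$ and $z_j^2=z_{j-1}z_{j+1}$ force $z_m=\dots=z_1=0$. By compactness of the unit sphere, $|z_0|\ge|z|/2$ once $\epsilon$ is small.

Put $w_j=z_j/z_0$, so that $|w_j|\le2$. The components $z_0z_{j+1}-z_1z_j$ give $w_{j+1}=w_1w_j+O(\epsilon)$, and hence $w_j=w_1^j+O(\epsilon)$. The component $z_0z_m$ gives $w_m=O(\epsilon)$. Thus $w_1=O(\epsilon^{1/m})$, and $w_q=O(\epsilon^{q/m})$ because $q\le m$. Finally, the component $z_q-z_0^2$ gives $w_q=z_0(1+O(\epsilon))$. We conclude that $|z|\le2|z_0|=O(\epsilon^{q/m})$, as required. \qed

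\begin{thebibliography}{99}

\bibitem{candes} E.~J. Cand\`es and B.~Recht, ``Exact matrix completion via convex optimization,'' \emph{Found. Comput. Math.}, vol.~9, 2009.

\bibitem{sun} R.~Sun and Z.-Q. Luo, ``Guaranteed matrix completion via non-convex factorization,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

\bibitem{ma} C.~Ma, K.~Wang, Y.~Chi, and Y.~Chen, ``Implicit regularization in nonconvex statistical estimation: Gradient descent converges linearly for phase retrieval, matrix completion and blind deconvolution,'' arXiv:1711.10467, 2017.

\bibitem{fattahi} J.~Ma and S.~Fattahi, ``Convergence of gradient descent with small initialization for unregularized matrix completion,'' arXiv:2402.06756, 2024.

\bibitem{cai} J.-F. Cai, X.~Lu, and J.~You, ``Near-optimal nonconvex matrix completion,'' arXiv:2609.17048, 2026.

\bibitem{vu} T.~Vu and R.~Raich, ``Exact linear convergence rate analysis for low-rank symmetric matrix completion via gradient descent,'' arXiv:2102.02396, 2021.

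\bibitem{vuiht} T.~Vu, E.~Chunikhina, and R.~Raich, ``On asymptotic linear convergence rate of iterative hard thresholding for matrix completion,'' arXiv:2112.14733, 2021.

\bibitem{rebjock} Q.~Rebjock and N.~Boumal, ``Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions,'' \emph{Math. Program.}, vol.~213, 2025.

\bibitem{begout} P.~B\'egout, J.~Bolte, T.~Mariotti, and F.~Silva, ``Gradient extremals, talwegs, valleys, and directional alignment for generic gradient descent,'' arXiv:2604.11213, 2026.

\bibitem{josz} C.~Josz and W.~Ouyang, ``Computing Kurdyka--\L{}ojasiewicz exponents via composition and symmetry,'' arXiv:2602.22553, 2026.

\bibitem{attouch} H.~Attouch and J.~Bolte, ``On the convergence of the proximal algorithm for nonsmooth functions involving analytic features,'' \emph{Math. Program.}, vol.~116, 2009.

\bibitem{ding} L.~Ding, ``Growth and error bounds for overparameterized Burer--Monteiro formulations of semidefinite programs,'' arXiv:2612.00572, 2026.

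\bibitem{xiong} N.~Xiong, L.~Ding, and S.~S. Du, ``How over-parameterization slows down gradient descent in matrix sensing: The curses of symmetry and initialization,'' arXiv:2310.01769, 2023.

\bibitem{chen} Y.~Chen, J.~Zhang, and L.~Zhang, ``Convergence rates of factorized gradient descent for overparameterized asymmetric matrix sensing with balancing regularization,'' arXiv:2610.19477, 2026.

\bibitem{choi} B.~Choi and P.-K. Hung, ``Thom's gradient conjecture for nonlinear evolution equations,'' arXiv:2405.17510, 2024.

\bibitem{kmp} K.~Kurdyka, T.~Mostowski, and A.~Parusi\'nski, ``Proof of the gradient conjecture of R.~Thom,'' \emph{Ann. of Math.}, vol.~152, 2000.

\bibitem{gan} E.~Gan, ``A bifurcation theory framework for gradient descent on the edge of stability,'' arXiv:2606.15551, 2026.

\bibitem{litman} E.~Litman, ``The origin of edge of stability,'' arXiv:2604.20446, 2026.

\bibitem{gortler} S.~J. Gortler, M.~Holmes-Cerfon, and L.~Theran, ``Higher order rigidity and energy,'' arXiv:2506.03108, 2025.

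\bibitem{singer} A.~Singer and M.~Cucuringu, ``Uniqueness of low-rank matrix completion by rigidity theory,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~31, 2010.

\bibitem{mnev} N.~E. Mn\"ev, ``The universality theorems on the classification problem of configuration varieties and convex polytopes varieties,'' in \emph{Topology and Geometry: Rohlin Seminar}, Lecture Notes in Math., vol.~1346, Springer, 1988.

\bibitem{abbott} T.~G. Abbott, \emph{Generalizations of Kempe's Universality Theorem}, Master's thesis, MIT, 2008.

\bibitem{bcr} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\end{thebibliography}

\end{document}
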